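# On the Exact Convergence Exponent of Herding in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence exponent of herding for periodic Sobolev kernels of order $s>\max(1,d/2)$ in dimension $d$, and for positive $C^2$ target densities. The error after $t$ steps is $t^{-\alpha+o(1)}$, with $\alpha=\min\{1,\frac sd,\frac12+\frac1{2s+d-2}\}$. The worst case is taken over initializations whose Laplacian is bounded from below, and the upper bound covers both standard initializations. Herding is thus polynomially faster than random sampling, while its line-search variant is not. On the circle with $1<s<3/2$, it has the rate $O(1/t)$ of finite-dimensional feature spaces. For smoother kernels, the worst-case exponent decreases with the smoothness.

## 1. Introduction

Herding (Welling, 2009) approximates a vector $\mu$ in a feature space $\mathcal F$ by an average $g_t=\frac1t\sum_{i\le t}\Phi(x_i)$, whose points are produced by the recursion

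$$x_{t+1}\in\arg\max_{x\in\mathcal X}\langle w_t,\Phi(x)\rangle,\qquad w_{t+1}=w_t+\mu-\Phi(x_{t+1}).\tag{1}$$

Bach, Lacoste-Julien and Obozinski (2012) identified (1) with a conditional gradient algorithm. The error $\|g_t-\mu\|$ is always $O(t^{-1/2})$. It is $O(1/t)$ when $\mu$ lies in the relative interior of the convex hull of the features (Chen et al., 2010). Bach et al. proved that this condition holds for fully supported targets in finite dimension, and fails for every infinite-dimensional Mercer kernel. Their experiments with periodic Sobolev kernels still showed fast convergence, and they left the true rate open.

This paper shows that the rate for these kernels is governed by

$$\alpha=\min\Big\{1,\ \frac sd,\ \frac12+\frac1{2s+d-2}\Big\}.\tag{2}$$

Our results are as follows.

- The error is $O(t^{-\alpha+\varepsilon})$ for every $\varepsilon>0$, however ties are broken (Theorem 1). There is no loss $\varepsilon$ when $s>d/2+1$.
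- For $d=1$ and $1<s<3/2$, the error is $O(1/t)$ for every positive $C^2$ density, although the interior condition fails.
- The exponent $\alpha$ is attained, for each kernel and each target that we consider, by a suitable initialization (Theorem 2). For the Bernoulli kernel of order 3 used by Bach et al., the worst-case error is of exact order $t^{-7/10}$.
- The rate $O(1/t)$ can fail even for the uniform target and bounded initializations (Proposition 3). With line search, the error is never $o(t^{-1/2})$ (Proposition 4).

## 2. Mean estimation on the torus

**Kernels.** Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, let $|x|$ be the distance from $x$ to $0$, and fix $s>\max(1,d/2)$. We take $\Phi(x)=k(\cdot-x)$, where $k(x)=\sum_{n\ne0}\hat k(n)e^{2\pi i n\cdot x}$. We assume that $\hat k$ extends to a smooth, positive, even function on $\{|\xi|\ge1/2\}$ with

$$\hat k(\xi)\asymp|\xi|^{-2s},\qquad|\nabla^j\hat k(\xi)|\le C_j|\xi|^{-2s-j}\quad(j\ge1).\tag{3}$$

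Then $\mathcal F$ is the space of zero-mean functions in $H^s$, with $\|f\|^2=\sum_{n\ne0}|\hat f(n)|^2/\hat k(n)$. The Bernoulli kernels satisfy (3). So do the periodic Matérn kernels once their mean is subtracted, which changes neither the points nor the error.

**Targets.** The target is a probability density $p\in C^2(\mathcal X)$ with $p_{\min}=\min p>0$, and $\mu=k*p$. We write

$$\sigma_t=tp-\sum_{i\le t}\delta_{x_i},\qquad u_t=k*\sigma_t=t(\mu-g_t).$$

**Initializations and perturbations.** For $\lambda\ge0$, we call $(x_t)$ a *$\lambda$-herding sequence* if, for each $t\ge0$, there is $\eta_t\in C^2(\mathcal X)$ with

$$x_{t+1}\in\arg\max\,(u_t+\eta_t),\qquad\Delta\eta_t\ge-\lambda.\tag{4}$$

We may assume that $\int\eta_t=0$. Recursion (1) is the case $\eta_t=w_0$. Every $w_0\in C^2$ is therefore covered, including the usual choices $w_0=0$ and $w_0=\mu$. A time-dependent $\eta_t$ also allows errors in $w_t$ that are bounded in $C^2$.

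**Conventions.** The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k,p,\lambda$ and on fixed exponents such as $\varepsilon$. Norms with a subscript are $L^q$ norms. For a quantity $F$ depending on time, $\partial F=F(t+1)-F(t)$. We often omit the index $t$.

## 3. Related work

### 3.1. Quadrature and greedy sequences

No rule with $t$ nodes has error $o(t^{-s/d})$ in our setting, by the classical bump-function argument (see Novak, 1988). Karvonen and Santin (2026) prove that sequential Bayesian quadrature reaches the rate $t^{-s/d}$. That method optimizes signed weights at each step, whereas herding keeps uniform weights.

For the uniform target, herding is greedy energy minimization. Brown and Steinerberger (2020) proved square-root bounds for it and asked for better ones. On the circle, starting from a single point, several kernels produce explicit sequences of van der Corput type (Pausinger, 2021). For powers of the chordal distance this gives precise energy asymptotics, which include instances of the rate $O(1/t)$ (López-García and McCleary, 2021). Bilyk et al. (2026) treat singular Riesz and Green kernels on spheres.

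The closest result is that of Denktaş (2026). It gives the optimal error $O(\sqrt{\log t}/t)$ for $d=s=1$, the uniform target and any starting list, for the Bernoulli kernel and related convex kernels. Like ours, its proof compares the potential at the selected point with nearby values, one scale at a time. It relies on chords and on convexity in one dimension. Our results concern all $s>1$, all dimensions and non-uniform targets.

### 3.2. Frank–Wolfe algorithms

The bound $O(t^{-1/2})$ survives approximate maximization (Lacoste-Julien et al., 2015). Wirth et al. (2023) analyzed the acceleration observed by Bach et al. for $d=s=1$ and the uniform target. Slow convergence under line search goes back to Canon and Cullum (1968), whose argument we adapt in Section 5.3.

## 4. Convergence analysis

**Theorem 1.** *For every $\varepsilon>0$, every $\lambda$-herding sequence satisfies*

$$\|g_t-\mu\|\lesssim t^{-\alpha+\varepsilon}\qquad\text{for all }t\ge1.$$

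*The bound holds with $\varepsilon=0$ if $s>d/2+1$, and also if $d=1$ and $s<3/2$.*

The usual analysis uses only that the maximum of $w_t$ exceeds its mean under $p$. The maximum also exceeds every local average, and this gives one energy inequality for each scale. We show that the energy dissipated at a scale controls the discrepancy at that scale. For smooth kernels this suffices. For rough kernels we also localize the inequalities in space.

### 4.1. Dissipation at each scale

**Localized kernels.** We use standard Littlewood–Paley tools. *Scales* $h,\ell,L$ range over $\{1,\frac12,\frac14,\dots\}$, and $\langle x\rangle_\ell=1+|x|/\ell$. A function $f$ has *size $m$ at scale $\ell$* if $\hat f(n)=m\,b(\ell n)$, where $b$ is smooth and supported in $\{|\xi|\le4\}$, and $b$ and each of its derivatives are bounded by constants. It is *annular* if $b$ is supported in $\{1/2\le|\xi|\le2\}$. By Poisson summation, for each fixed $N$,

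$$|f(x)|\lesssim m\,\ell^{-d}\langle x\rangle_\ell^{-N}.\tag{5}$$

A weight $\omega>0$ is *tempered at scale $\ell$* if $\omega(y)\lesssim\langle y-x\rangle_\ell^2\,\omega(x)$ for all $x,y$. By (5) and Cauchy–Schwarz, convolution with $f$ then has norm $\lesssim m$ on $L^2(\omega)$.

Fix real, even, annular functions $\psi_\ell$ of size 1 with $\sum_\ell\hat\psi_\ell(n)^2=1$ for $n\ne0$. Let $b_0$ be the convolution square of a smooth radial function that is positive on $\{|\xi|<2\}$ and zero elsewhere, normalized by $b_0(0)=1$. Then $\hat\phi_\ell(n)=b_0(\ell n)$ defines a probability density $\phi_\ell$, and $b_0\gtrsim1$ on $\{|\xi|\le2\}$. The *discrepancy at scale $\ell$* is

$$a_\ell=\phi_\ell*\sigma_t.$$

It has zero mean. Dividing symbols shows that $a_{2\ell}=f_\ell*a_\ell$, where $f_\ell$ is even, has size 1 at scale $\ell$, and has integral 1. We extend this relation to $\ell=1$ by setting $a_2=0$ and $f_1=1$.

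**Local averages.** Let $H_r$ be the kernel of $e^{r\Delta}$, and put

$$P_h=\int_{h^2}^\infty2h^4r^{-3}H_r\,dr,\qquad G_h=\int_0^\infty\min(1,h^4r^{-2})H_r\,dr.$$

Then $\int P_h=1$, $\int G_h=2h^2$ and $P_h-\delta_0=\Delta G_h$. We have $H_r(x)\gtrsim r^{-d/2}$ when $|x|^2\le r$. Integrating over $(h+|x|)^2\le r\le2(h+|x|)^2$ gives

$$\min\big(P_h(x),\,h^{-2}G_h(x)\big)\gtrsim h^{-d}\langle x\rangle_h^{-d-4}.\tag{6}$$

Moreover, $0\le\hat P_h(n)\le e^{-4\pi^2h^2|n|^2}$ and $1-\hat P_h(n)=F(h^2|n|^2)$, where

$$F(z)=\int_1^\infty2r^{-3}(1-e^{-4\pi^2rz})\,dr\asymp\min(1,z),\qquad|z^jF^{(j)}(z)|\le j!\,F(z).\tag{7}$$

The last inequality follows from $y^je^{-y}\le j!(1-e^{-y})$ for $j\ge1$.

Define $E_h=\langle u_t,u_t-P_h*u_t\rangle$. Comparing Fourier multipliers, and using $s>1$, we get

$$\ell^{2s}\|a_\ell\|_2^2\lesssim E_\ell\le\|u_t\|^2\asymp\sum_LL^{2s}\|a_L\|_2^2,\qquad\|u_t\|^2\lesssim E_1.\tag{8}$$

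Let $\gamma=\min(2,2s-d)$, except that when $2s-d=2$ we take for $\gamma$ any fixed number in $(0,2)$. In all cases $\sum_n\hat k(n)(1-\hat P_h(n))\lesssim h^\gamma$.

**Dissipation.** Write $x=x_{t+1}$, and introduce the nonnegative functions

$$v=\max(u_t+\eta_t)-(u_t+\eta_t),\qquad q=\Delta\eta_t+\lambda.$$

The *dissipation at scale $h$* is $D_h=(P_h*v+G_h*q)(x)\ge0$. Since $v(x)=0$,

$$(u_t-P_h*u_t)(x)=D_h-2\lambda h^2.\tag{9}$$

Let $f$ have size 1 at scale $\ell$. By (5), (6) and $\langle x-z\rangle_\ell\le\langle x-y\rangle_\ell\langle y-z\rangle_\ell$,

$$|f*v(y)|+\ell^2|f*q(y)|\lesssim\langle y-x\rangle_\ell^{d+4}D_\ell.\tag{10}$$

For $n\ne0$ we have $\hat k(n)\hat\sigma_t(n)=-\hat v(n)+\hat q(n)/(4\pi^2|n|^2)$. So if $f$ is annular of size $m$ at scale $\ell$, then (3) and (10) give

$$|f*\sigma_t(y)|\lesssim m\,\ell^{-2s}\langle y-x\rangle_\ell^{d+4}D_\ell.\tag{11}$$

**Proposition 1.** *There is a constant $A$ such that, with $Q_h=(E_h+Ah^2\|u_t\|^2)/(1+Ah^2)$,*

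$$\partial\|u\|^2\le C-c\|u_t\|_1,\qquad\partial Q_h\le Ch^\gamma-cD_h.\tag{12}$$

*If $\omega$ is tempered at scale $\ell$ and $a_\ell^+=\max(a_\ell,0)$, then*

$$\partial\int\omega\,(a_\ell^+)^2\ \ge\ 2p_{\min}\int\omega\,a_\ell^+-C\omega(x)\sum_{L\ge\ell/4}L^{-2s}D_L.\tag{13}$$

**Proof.** We have $\eta_t=-G*q$, where $G$ is the zero-mean Green function of $-\Delta$. It is integrable and bounded from below, and $\int q=\lambda$. Hence $\|\eta_t\|_1+\max\eta_t\le C$. It follows that $\|u_t\|_1\le2\|v\|_1+C$, and that

$$\partial\|u\|^2=2\int\big(u_t-u_t(x)\big)p+\|\mu-\Phi(x)\|^2\le-2p_{\min}\|v\|_1+C.$$

This proves the first inequality.

Next, (9) and $\|p-P_h*p\|_\infty\le2h^2\|\Delta p\|_\infty$ give

$$\partial E_h\le2\int u_t\,(p-P_h*p)-2D_h+Ch^\gamma\le Ch^2\|u_t\|_1-2D_h+Ch^\gamma.$$

Adding $Ah^2$ times the first inequality, with $A$ large, proves the second.

Finally, $\partial a_\ell=\phi_\ell*p-\phi_\ell(\cdot-x)$. By convexity, the left side of (13) is at least

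$$2p_{\min}\int\omega a_\ell^+-2\int\omega|a_\ell|\,\phi_\ell(\cdot-x).$$

Applying (11) to each term of $a_\ell=\sum_{L\ge\ell/4}\phi_\ell*\psi_L*\psi_L*\sigma_t$ gives

$$|a_\ell(y)|\lesssim\langle y-x\rangle_\ell^{d+4}\sum_{L\ge\ell/4}L^{-2s}D_L.$$

We conclude by (5). ∎

Since $E_h\le Q_h\le\|u_t\|^2$ and $u_0=0$, summing (12) yields

$$E_h(t)+\sum_{i<t}D_h(i)\lesssim t\,h^\gamma.\tag{14}$$

### 4.2. Smooth kernels

**Proof of Theorem 1 for $s\ge d/2+1$.** Fix $T\ge1$. Put $M=\max_{t\le T}\|u_t\|^2>0$ and $\beta=s+d/2-\gamma>0$.

Let $I\subset[0,T)$ consist of $m$ consecutive times. By (12), $\sum_ID_L\lesssim M+mL^\gamma$. Sum (13) over $I$ with $\omega=1$, and use (8) and $\|a_\ell\|_1=2\int a_\ell^+$. This gives

$$\frac1m\sum_I\|a_\ell\|_1\lesssim\ell^{-2s}(M/m+\ell^\gamma).$$

Consider the low-frequency energy $N_h=\langle u_t,P_h*u_t\rangle$, which satisfies $\|u_t\|^2\le Q_h+N_h$. The shell $1/\ell\le|n|<2/\ell$ contains $O(\ell^{-d})$ frequencies, and $|\hat\sigma_t(n)|\lesssim\|a_\ell\|_1$ on it. Therefore

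$$N_h^{1/2}\lesssim\sum_\ell e^{-h^2/\ell^2}\ell^{s-d/2}\|a_\ell\|_1.$$

Averaging over $I$ and using $\beta>0$, we find a time $i\in I$ with

$$N_h(i)^{1/2}\lesssim h^{-s-d/2}(M/m+h^\gamma).\tag{15}$$

Put $M_h=\max_{t\le T}Q_h(t)$. For $h<1$ and $\delta_h\in(0,1]$, take $m=\lceil\delta_hMh^{-\gamma}\rceil$. If $t<m$, then $Q_{2h}(t)\lesssim mh^\gamma$. If $m\le t\le T$, choose $i\in[t-m,t)$ as in (15). Then

$$Q_{2h}(t)\le\|u_i\|^2+Cmh^\gamma\le M_h+N_h(i)+Cmh^\gamma.$$

The two cases give

$$M_{2h}\le M_h+C\big(\delta_hM+\delta_h^{-2}h^{-2\beta}\big).$$

Fix a scale $h_0$, take $\delta_h=\delta(h_0/h)^{\beta/2}$, and sum over $h_0\le h<1$. By (8) and (12),

$$M\lesssim M_1\lesssim Th_0^\gamma+\delta M+\delta^{-2}h_0^{-2\beta}.$$

Choose the constant $\delta$ small enough to absorb $\delta M$, and take $h_0\asymp T^{-1/(2s+d-\gamma)}$. We obtain $M\lesssim T^{1-\gamma/(2s+d-\gamma)}$.

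If $s>d/2+1$, then $\gamma=2$, and this is the theorem with $\varepsilon=0$. If $s=d/2+1$, take $\gamma$ close to 2. ∎

### 4.3. A weighted energy inequality

In this section and the next, $s<d/2+1$, so that $\gamma=2s-d<2$. Fix $0<\varepsilon<\min(1,\gamma)$ and $\Lambda\ge1$. A family of positive weights $(\omega_\ell)$ is *admissible with base scale $h_0$* if

- **(a)** $2^{\varepsilon-2}\omega_\ell\le\omega_{2\ell}\le2^{-\varepsilon}\omega_\ell$ for $\ell<1$, with equality on the right when $\ell<h_0$;
- **(b)** $|\log\omega_\ell(x)-\log\omega_\ell(y)|\le|x-y|/(\Lambda\ell)$ for all $x,y,\ell$.

For such a family, put

$$\mathcal E=\sum_\ell\ell^{2s}\!\int\omega_\ell a_\ell^2,\qquad\mathcal A_\ell=\ell^{2s}\!\int\omega_\ell|a_\ell|,\qquad\mathcal A=\sum_\ell\mathcal A_\ell,$$

$$\nu=\sum_\ell\ell^\gamma\omega_\ell,\qquad\mathcal N=\int\nu.$$

These series converge because $\varepsilon<\gamma$.

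**Proposition 2.** *If $\Lambda$ is a large enough constant, then for all $0\le t\le t'$,*

$$\mathcal E(t')+\sum_{t\le i<t'}\mathcal A(i)\lesssim\mathcal E(t)+(t'-t+h_0^{-d})\,\mathcal N,\tag{16}$$

*uniformly over admissible families and base scales.*

**Proof.** The constants in Steps 1–4 do not depend on $\Lambda$.

*Step 1: the weights.* Given $x,y$, choose a scale $L\ge\ell$ with $L\asymp\ell+|x-y|$. By (a) and (b),

$$\omega_\ell(y)\le(L/\ell)^2\omega_L(y)\lesssim(L/\ell)^2\omega_L(x)\le(L/\ell)^2\omega_\ell(x).$$

So $\omega_\ell$ is tempered at scale $\ell$.

Put $m_{h,\ell}=\min(1,h/\ell)$ and $\varrho_{h,\ell}=\min(h/\ell,\ell/h)$. Condition (a) gives $m_{h,\ell}^2\,\omega_h\le\varrho_{h,\ell}^\varepsilon\,\omega_\ell$. Condition (b) and $1-e^{-z}\le z^{\varepsilon/2}$ give

$$|\omega_h(y)-\omega_h(x)|\le\max(\omega_h(x),\omega_h(y))\big(|x-y|/(\Lambda h)\big)^{\varepsilon/2}.$$

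Combining these three facts,

$$m_{h,\ell}^2|\omega_h(y)-\omega_h(x)|\lesssim(\varrho_{h,\ell}/\Lambda)^{\varepsilon/2}\langle y-x\rangle_\ell^3\,\omega_\ell(x).\tag{17}$$

*Step 2: an equivalent energy.* Define $K_{h,\ell}$ by $\hat K_{h,\ell}=\hat\psi_\ell\,(\hat k(1-\hat P_h))^{1/2}$. By (3) and (7), it is annular of size $\ell^sm_{h,\ell}$ at scale $\ell$. For a signed measure $\sigma$ of mass zero, put

$$\mathcal Q(\sigma)=\sum_{h,\ell}\int\omega_h\,(K_{h,\ell}*\sigma)^2.$$

We claim that $\mathcal Q\asymp\mathcal E$, where $\mathcal E$ is formed from $a_\ell=\phi_\ell*\sigma$.

The function $K_{h,\ell}*\sigma$ is the convolution of $a_\ell$ with a function of size $\ell^sm_{h,\ell}$ at scale $\ell$. The term $(h,\ell)$ is thus $\lesssim\varrho_{h,\ell}^\varepsilon\ell^{2s}\int\omega_\ell a_\ell^2$, and so $\mathcal Q\lesssim\mathcal E$.

Conversely, $a_\ell=\sum_{L\ge\ell/4}f_{\ell,L}*K_{L,L}*\sigma$, where $\hat f_{\ell,L}=\hat\phi_\ell\hat\psi_L(\hat k(1-\hat P_L))^{-1/2}$ defines a function of size $L^{-s}$ at scale $L$. Since $\omega_\ell\lesssim(L/\ell)^2\omega_L$,

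$$\ell^s\|a_\ell\|_{L^2(\omega_\ell)}\lesssim\sum_{L\ge\ell/4}(\ell/L)^{s-1}\|K_{L,L}*\sigma\|_{L^2(\omega_L)}.$$

As $s>1$, Young's inequality for sequences gives $\mathcal E\lesssim\mathcal Q$.

*Step 3: its increment.* Let $x=x_{t+1}$ and $\mathcal D=\sum_h\omega_h(x)D_h$, which is finite by (14). Writing $K=K_{h,\ell}$, we have

$$\partial\mathcal Q=-2\sum_{h,\ell}\int\omega_hK(\cdot-x)(K*\sigma_t)+2\sum_{h,\ell}\int\omega_h(K*p)(K*\sigma_t)+\mathcal Q(p-\delta_x).$$

In the first sum, replace $\omega_h$ by the constant $\omega_h(x)$. By (5), (11) and (17), the total error is

$$\lesssim\sum_{h,\ell}(\varrho_{h,\ell}/\Lambda)^{\varepsilon/2}\omega_\ell(x)D_\ell\lesssim\Lambda^{-\varepsilon/2}\mathcal D.$$

We have $\sum_\ell K_{h,\ell}*K_{h,\ell}*\sigma_t=u_t-P_h*u_t$. By (9), the first term after replacement is at most $-2\mathcal D+4\lambda\nu(x)$.

In the second sum, $|K*p|\lesssim\ell^{s+1}m_{h,\ell}$, because $K$ has zero mean and $p$ is Lipschitz. Expressing $K*\sigma_t$ through $a_\ell$ as in Step 2 bounds this sum by $C\sum_\ell\ell\mathcal A_\ell$.

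By Step 2, the last term is $\lesssim\sum_\ell\ell^{2s}\int\omega_\ell\,(1+\phi_\ell(\cdot-x)^2)\lesssim\mathcal N+\nu(x)$. For large $\Lambda$, we conclude that

$$\partial\mathcal Q\le-\mathcal D+C\sum_\ell\ell\mathcal A_\ell+C\nu(x)+C\mathcal N.\tag{18}$$

*Step 4: from dissipation to discrepancy.* Put $\Psi=\sum_\ell\ell^{2s}\int\omega_\ell(a_\ell^+)^2$ and $\mathcal A^+=\sum_\ell\ell^{2s}\int\omega_\ell a_\ell^+$. By (13), $\omega_\ell\lesssim(L/\ell)^2\omega_L$ and $s>1$, we have $\partial\Psi\ge2p_{\min}\mathcal A^+-C\mathcal D$.

To compare $\mathcal A^+$ with $\mathcal A$, write $|a_\ell|=2a_\ell^+-a_{2\ell}-(a_\ell-a_{2\ell})$. By (5), and by (17) with $h=\ell$,

$$\Big|\int\omega_\ell(a_\ell-a_{2\ell})\Big|=\Big|\int(\omega_\ell-f_\ell*\omega_\ell)\,a_\ell\Big|\lesssim\Lambda^{-\varepsilon/2}\int\omega_\ell|a_\ell|.$$

Using $\omega_\ell\le4\omega_{2\ell}$ and summing over $\ell$ gives

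$$\mathcal A\le2\mathcal A^++(2^{2-2s}+C\Lambda^{-\varepsilon/2})\mathcal A.$$

We now fix $\Lambda$ so large that (18) holds and the last coefficient is less than 1. Then

$$\partial\Psi\ge c\mathcal A-C\mathcal D.\tag{19}$$

*Step 5: a Lyapunov function.* Let $\bar\omega=\int\omega_1\le\mathcal N$. Since $\omega_\ell\ge\omega_1\asymp\bar\omega$, (8) gives $\bar\omega\|u_t\|^2\lesssim\mathcal E$. Also $0\le\Psi\le\mathcal E$. So, for a small constant $c_1$ and any constant $C_1$,

$$Z=\mathcal Q-c_1\Psi+C_1\bar\omega\|u_t\|^2\asymp\mathcal E.$$

Combine (18) and (19), with $c_1$ small enough that $\mathcal D$ has a nonpositive coefficient. The terms $C\ell\mathcal A_\ell$ with $\ell$ below some constant scale are absorbed by $-cc_1\mathcal A$. At the remaining scales, $a_\ell$ is a trigonometric polynomial of bounded degree, so $\mathcal A_\ell\lesssim\bar\omega\|u_t\|_1$. These terms are absorbed through (12) when $C_1$ is large. Thus

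$$\partial Z\le-c\mathcal A+C\nu(x)+C\mathcal N.$$

To remove $\nu(x)$, put $\mathcal L=\sum_{\ell\ge h_0}\ell^\gamma\int\omega_\ell a_\ell$. By (b), $\phi_\ell*\omega_\ell\gtrsim\omega_\ell$. By the equality case in (a), $\nu\lesssim\sum_{\ell\ge h_0}\ell^\gamma\omega_\ell$. Hence $\partial\mathcal L\le C\mathcal N-c\nu(x)$, and for a large constant $C_2$,

$$\partial(Z+C_2\mathcal L)\le-c\mathcal A+C\mathcal N.$$

Cauchy–Schwarz gives $|\mathcal L|^2\le h_0^{-d}\mathcal N\mathcal E$, so $C_2|\mathcal L|\le Z/2+Ch_0^{-d}\mathcal N$. Summing over time proves (16). ∎

### 4.4. Rough kernels

We apply Proposition 2 with weights centered on the set where the discrepancy is most concentrated.

**Proof of Theorem 1 for $s<d/2+1$.** Put

$$\kappa=\min\Big\{\frac\gamma d,\frac2{2s+d-2}\Big\},\qquad\text{so that}\qquad\alpha=\min\Big\{1,\frac{1+\kappa}2\Big\}.$$

Take $\varepsilon>0$ with $\varepsilon<2-\gamma$ and $(2d+4)\varepsilon\le\kappa$. We will prove that

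$$\|u_T\|^2\lesssim1+T^{1-\kappa+(2d+4)\varepsilon}.\tag{20}$$

This implies the theorem. In particular, if $d=1$ and $1<s<3/2$, then $\kappa>1$, and $u_T$ is bounded.

*Step 1: the extremal set.* Let $a_\ell^*$ be the function equal, on each dyadic cube of side $\ell$, to the supremum of $|a_\ell|$ on that cube. Since $a_\ell=f_{\ell/2}*a_{\ell/2}$, (5) and Cauchy–Schwarz give

$$\int\omega\,(a_\ell^*)^2\lesssim\int\omega\,a_{\ell/2}^2\tag{21}$$

whenever $\omega$ is tempered at scale $\ell$. Define

$$B=\sup\ \frac{\ell^{2s}\int_U(a_\ell^*)^2}{(\ell|U|)^{2\varepsilon}},$$

where the supremum is over times $t\le T$, scales $\ell$, and nonempty unions $U$ of dyadic cubes of side $\ell$. Taking $U=\mathcal X$ and using (8) shows that $\|u_T\|^2\lesssim B$.

By (21), (8) and (14), each quotient is $\lesssim T\ell^{\gamma-(2d+2)\varepsilon}$, which tends to zero with $\ell$. The supremum is therefore attained, at some time $t'$, scale $h$ and set $S$. If $h^{-d}>T$, the same estimate proves (20). So assume $h^{-d}\le T$, and write

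$$V=|S|,\qquad e=B(hV)^{2\varepsilon}=\tau^2h^{2s}V.$$

Here $e$ is the energy of $S$ at scale $h$, and $\tau$ is the root mean square of $a_h^*$ on $S$.

*Step 2: the weights.* The family

$$\omega_\ell(x)=\Big(\frac h\ell\Big)^\varepsilon\Big(\frac h{\max(h,\ell)+\operatorname{dist}(x,S)/(2\Lambda)}\Big)^{2-2\varepsilon}$$

is admissible with base scale $h$. Since $\omega_{h/2}\ge1$ on $S$, (21) gives $e\lesssim\mathcal E(t')$.

For $L\ge h$, let $S_L$ be the union of the dyadic cubes of side $L$ within distance $L$ of $S$. Then

$$|S_L|\lesssim\min\big(1,V(L/h)^d\big),\qquad\omega_\ell\lesssim(h/\ell)^\varepsilon\sum_{L\ge\max(h,\ell)}(h/L)^{2-2\varepsilon}\mathbf 1_{S_L}.$$

Let $\zeta=(2-\gamma-\varepsilon)/d$, which lies in $(0,1)$ because $s>1$. Summing geometric series gives

$$\mathcal N\lesssim h^\gamma\sum_{L\ge h}(h/L)^{d\zeta}\min\big(1,V(L/h)^d\big)\lesssim h^\gamma V^\zeta.\tag{22}$$

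Apply the definition of $B$ to each $S_L$, and note that $2-(2d+2)\varepsilon\ge2\varepsilon$. At all times $t\le T$, we get

$$\ell^{2s}\int\omega_\ell a_\ell^2\lesssim e\,(\ell/h)^\varepsilon\sum_{L\ge\max(h,\ell)}(h/L)^{2-(2d+2)\varepsilon}\lesssim e\,\varrho_{h,\ell}^\varepsilon.\tag{23}$$

In particular, $\mathcal E(t)\lesssim e$.

*Step 3: truncation.* We claim that for each $\delta\in(0,1)$ there is a constant $Y_\delta\ge1$ with

$$\mathcal E(t)\le\delta e+Y_\delta\,\tau\mathcal A(t)\qquad(t\le T).\tag{24}$$

By (23), the scales for which $\varrho_{h,\ell}$ is below some constant $c_\delta$ contribute at most $\delta e/2$. There are $O_\delta(1)$ other scales. For one of them, let $U=\{a_\ell^*>Y\tau\}$. The definition of $B$ gives

$$Y^2(\ell/h)^{2s}\frac{|U|}V\ \le\ \frac{\ell^{2s}}e\int_U(a_\ell^*)^2\ \le\ \Big(\frac{\ell|U|}{hV}\Big)^{2\varepsilon}.$$

Since $2\varepsilon<1$, the ratio $|U|/V$ tends to zero uniformly as $Y\to\infty$, and hence so does the middle term. Also $\omega_\ell=O_\delta(1)$. For a large $Y=Y_\delta$, these sets therefore contribute at most $\delta e/2$ in total. Outside them, $a_\ell^2\le Y_\delta\tau|a_\ell|$. This proves (24).

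*Step 4: relaxation.* Let $m=\lceil Y_\delta\tau/\delta\rceil$. If $t'\ge m$, apply (16) on $[t'-m,t']$. It gives a time $i$ in this interval with $m\mathcal A(i)\lesssim e+(m+h^{-d})\mathcal N$. Use (24) at time $i$, and then (16) on $[i,t']$, to obtain

$$e\lesssim\mathcal E(t')\lesssim\delta e+(m+h^{-d})\mathcal N,$$

with constants independent of $\delta$. If $t'<m$, the same bound follows from (16) on $[0,t']$.

Fixing $\delta$ small gives $e\lesssim(\tau+h^{-d})\mathcal N$. Put $\tau_*=h^{-d}V^{\zeta-1}\ge h^{-d}$. By (22), we have $\tau^2\lesssim(\tau+\tau_*)\tau_*$, so $\tau\lesssim\tau_*$. Inequality (16) on $[0,t']$ also gives $e\lesssim T\mathcal N$. Therefore

$$e\lesssim\min(T,\tau_*)\,h^\gamma V^\zeta.$$

*Step 5: the exponent.* Write $V=h^{dz}$ with $z\in[0,1]$, and put $R=h^{-(1-z)d-z(2s+d-2)}\ge1/h$. Then $\tau_*\le Rh^{-\varepsilon}$. By the definition of $\kappa$,

$$h^\gamma V^\zeta\le h^{(1-z)\gamma+2z-\varepsilon}\le R^{-\kappa}h^{-\varepsilon}.$$

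Since $B\le e\,h^{-(2d+2)\varepsilon}$, we conclude that

$$B\lesssim\min(T,R)\,R^{-\kappa+(2d+4)\varepsilon}\le1+T^{1-\kappa+(2d+4)\varepsilon}.$$

This proves (20). ∎

## 5. Lower bounds

We use one elementary test throughout. A ball of radius $r\le1/4$ supports a smooth function $0\le f\le1$, equal to 1 on the concentric ball of radius $r/2$, with $\|f\|_{H^s}\lesssim r^{d/2-s}$. So every signed measure $\sigma$ of mass zero satisfies

$$\|k*\sigma\|\gtrsim r^{s-d/2}\Big|\int f\,d\sigma\Big|.\tag{25}$$

### 5.1. The exponent is attained

**Theorem 2.** *Let $\lambda>0$. For every large $T$, there is a smooth $w_0\in\mathcal F$ with $\Delta w_0\ge-\lambda$ such that every run of (1) from $w_0$ satisfies*

$$\max_{T\le t\le2T}\|g_t-\mu\|\gtrsim T^{-\alpha}.$$

**Proof.** The first two terms of (2) are lower bounds for every sequence. Divide $\mathcal X$ into $N^d$ equal cubes, with $2T\le N^d\lesssim T$. Place a bump in each cube whose interior contains none of $x_1,\dots,x_T$. The sum $f$ of these bumps has $\int fp\gtrsim1$, and $\|f\|_{H^s}\lesssim N^s$ by interpolation between integer orders. Thus $\|g_T-\mu\|\gtrsim T^{-s/d}$. The case $T=1$ gives

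$$\inf_x\|\Phi(x)-\mu\|>0.\tag{26}$$

Hence $\|u_{T+1}-u_T\|\gtrsim1$, which gives the lower bound $1/T$.

For the third term, choose a scale $\ell\asymp T^{-1/(2s+d-2)}$. We must find $t\in[T,2T]$ with

$$\|u_t\|\gtrsim T\ell^{s+d/2}\asymp\ell^{2-s-d/2}.$$

Let $n(r)$ count the points among $x_{T+1},\dots,x_{2T}$ with $|x_i|\le r$. Apply (25) to $\sigma_{2T}-\sigma_T$. It shows that it suffices to find $r\asymp\ell$ with $n(r)\le c_0Tr^d$, where $c_0>0$ depends only on $d$ and $p_{\min}$.

Let $\varphi$ be a smooth probability density supported in $\{|y|\le\ell^2\}$. Define $w_0$ by

$$\Delta w_0=\lambda(\varphi-1),\qquad\int w_0=0.$$

Suppose that $x=x_{t+1}$ satisfies $|x|\le r$, where $\ell^2\le r\le\ell$. Let $\mathsf Mf$ be the mean of $f$ on the sphere of radius $4r$ about $x$, minus $f(x)$. Then $\mathsf Mf=\int\Gamma(y-x)\Delta f(y)\,dy$, where $\Gamma\ge0$ is the Green function of the ball with pole at its center. It has integral $O(r^2)$, and $\Gamma(z)\gtrsim r^{2-d}$ for $|z|\le2r$. Since $x$ maximizes $u_t+w_0$, for large $T$ we have

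$$-\mathsf Mu_t\ge\mathsf Mw_0\ge\lambda(cr^{2-d}-Cr^2)\gtrsim r^{2-d}.\tag{27}$$

*Case $s\le d/2+1$.* By Cauchy–Schwarz,

$$|\mathsf Mu_t|\lesssim\sum_n\min(1,r^2|n|^2)|\hat u_t(n)|\lesssim r^{s-d/2}\|u_t\|.$$

Take $r=\ell$. Either $n(\ell)=0$, or (27) gives $\|u_t\|\gtrsim\ell^{2-s-d/2}$ for some $t\in[T,2T)$. Both alternatives prove the claim.

*Case $s>d/2+1$.* For $t\le2T$, Cauchy–Schwarz on dyadic shells and (14) give

$$\sum_{|n|\ge1/\ell}|n|^2|\hat u_t(n)|\lesssim\sum_{h\le\ell}h^{s-2-d/2}E_h^{1/2}\lesssim T^{1/2}\ell^{s-1-d/2}\asymp\ell^{-d}.$$

Let $f$ have size 1 at scale $\ell$, with $\hat f(n)=1$ for $|n|\le1/\ell$. Apply (10) to $f*\Delta u_t=-(\Delta f)*v-f*q+\lambda$. Together with the last display, this shows that

$$|\Delta u_t(y)|\lesssim\ell^{-2}D_\ell(t)+\ell^{-d}\qquad\text{for }|y-x|\le4\ell.$$

Compare this with (27). There is a constant $c_1\in(0,1]$ such that

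$$|x_{t+1}|\le r\ \text{ and }\ \ell^2\le r\le c_1\ell\quad\Longrightarrow\quad r^{-d}\lesssim\ell^{-2}D_\ell(t).$$

Fix an integer $J$, and put $r_j=2^{-j}c_1\ell$ for $1\le j\le J$. These radii exceed $\ell^2$ when $T$ is large. A geometric sum is comparable to its largest term, so

$$\sum_jr_j^{-d}\,\mathbf 1\{|x_{t+1}|\le r_j\}\lesssim\ell^{-2}D_\ell(t).$$

Summing over $t$ and using (14) gives $\sum_jr_j^{-d}n(r_j)\le CT$, with $C$ independent of $J$. Take $J\ge C/c_0$. Then $n(r_j)\le c_0Tr_j^d$ for some $j$, as required. ∎

**Starting from zero.** For $d=1$, the same slow sequence arises from the zero initialization when there are small errors in a single frequency of $w_t$. Indeed, $w_0''\ge-\lambda$ and periodicity give $|w_0'|\le\lambda$. With $x=x_{t+1}$, put

$$\eta_t(x+z)=\lambda\cos2\pi z+\frac{w_0'(x)}{2\pi}\sin2\pi z.$$

For $|z|\le1/2$, we have $w_0(x+z)-w_0(x)\ge w_0'(x)z-\lambda z^2/2$. Also $|z-\frac{\sin2\pi z}{2\pi}|\le\pi z^2$ and $1-\cos2\pi z\ge8z^2$. Thus $\eta_t-\eta_t(x)\le w_0-w_0(x)$, and $x$ maximizes $u_t+\eta_t$. Since $\lambda>0$ is arbitrary, no guarantee that tolerates such errors can have an exponent above $\alpha$.

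### 5.2. Bounded initializations

The initializations of Theorem 2 need not be bounded in $\mathcal F$. The next result shows that the decrease of the exponent towards $1/2$ also occurs with bounded initializations and exact updates.

**Proposition 3.** *Let $d=1$, $s>2$ and $p=1$. There is a kernel satisfying (3), with $\hat k(n)=|n|^{-2s}$ for $|n|\ge3$, and a set of initializations bounded in both $\mathcal F$ and $C^2$, with the following property. For infinitely many $T$, recursion (1) started from one of them satisfies*

$$\|g_T-\mu\|\gtrsim T^{-\frac12-\frac1{2s-2}}.$$

**Proof.** We construct runs that stay on a grid for a long time. Choose an irrational $\theta=\frac12+\delta$, with $\delta>0$ small, whose continued fraction denominators satisfy $N_{j+1}\asymp N_j^{s-1}$. It is enough to take the partial quotients $\lceil N_j^{s-2}\rceil$ from some index on. Then $\operatorname{dist}(n\theta,\mathbb Z)\gtrsim n^{1-s}$, and each convergent $a/N$ satisfies $|\theta-a/N|\lesssim N^{-s}$.

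For large $N$, we also have $\operatorname{dist}(na/N,\mathbb Z)\gtrsim n^{1-s}$ whenever $N\nmid n$. This distance is at least $1/N$, which settles $n>N$. For $n<N$, it differs from $\operatorname{dist}(n\theta,\mathbb Z)$ by $o(1/N)$.

For $\vartheta\in\{\theta,a/N\}$, define

$$W_\vartheta(x)=\sum_{n\ge1,\ n\vartheta\notin\mathbb Z}\hat k(n)\big(\cos2\pi nx+\cot(\pi n\vartheta)\sin2\pi nx\big).$$

The cotangents are $O(n^{s-1})$. So these functions are bounded in $\mathcal F$, and $W_{a/N}\to W_\theta$ in $C^2$ by dominated convergence.

Take $\hat k(2)$ large, and determine $\hat k(1)$ by the linear equation $W_\theta'(0)=0$. As $\hat k(2)\to\infty$, the ratio $\hat k(2)/\hat k(1)$ tends to $\frac12\tan(\pi\delta)\tan(2\pi\delta)>0$. Hence $W_\theta/\hat k(1)$ converges in $C^2$ to a function within $O(\delta)$ of $\cos2\pi x$. Fix $\delta$ small and then $\hat k(2)$ large. Every function in some $C^2$ neighborhood of $W_\theta$ whose derivative vanishes at 0 then has its unique maximum at 0.

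Let $b=W_{a/N}'(0)=W_{a/N}'(0)-W_\theta'(0)$. For $n<N$, the two cotangents differ by $O(n^{2s-1}N^{-s})$. Therefore

$$|b|\lesssim\sum_{n<N}N^{-s}+\sum_{n\ge N}n^{-s}\lesssim N^{1-s}.$$

It follows that $w_0(x)=W_{a/N}(x)-b\sin(2\pi Nx)/(2\pi N)$ is bounded in $\mathcal F$, tends to $W_\theta$ in $C^2$, and satisfies $w_0'(0)=0$.

Let $k_N$ be the part of $k$ whose frequencies are multiples of $N$. Checking each frequency gives $w_0(x)-w_0(x-a/N)=k(x)-k_N(x)$. Here $\mu=0$. So, as long as $x_i=(i-1)a/N$ for all $i\le t$, we have

$$w_t(x+ta/N)=w_0(x)-t\,k_N(x).$$

Now $k_N'(0)=0$ and $\|k_N\|_{C^2}\lesssim N^{2-2s}$. The right side thus has its unique maximum at 0 for $t\le T=\lfloor cN^{2s-2}\rfloor$. By induction, $x_1,\dots,x_T\in\frac1N\mathbb Z$. The frequency $N$ alone then gives $\|g_T\|\ge N^{-s}\asymp T^{-s/(2s-2)}$. ∎

### 5.3. Line search

The line-search variant starts from $g_1=\Phi(x_1)$, selects $x_{t+1}\in\arg\max(\mu-g_t)$, and sets $g_{t+1}=(1-\rho_t)g_t+\rho_t\Phi(x_{t+1})$ with the best $\rho_t$. We use two facts from Bach et al. (2012, Section 4): the minimizer over $\rho_t\in\mathbb R$ lies in $[0,1]$, and $\|g_t-\mu\|=O(t^{-1/2})$.

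**Proposition 4.** *For every kernel and target of Section 2, the line-search variant satisfies $0<\limsup_{t\to\infty}\sqrt t\,\|g_t-\mu\|<\infty$.*

**Proof.** Put $e_t=\|g_t-\mu\|$. By Pythagoras' theorem, $e_t^2-e_{t+1}^2=\rho_t^2\|\Phi(x_{t+1})-g_t\|^2$. By (26) and $e_t\to0$, there is $t_0$ such that $\rho_t^2\lesssim e_t^2-e_{t+1}^2$ and $\rho_t\le1/2$ for $t\ge t_0$. Cauchy–Schwarz then gives $\sum_{T\le t<2T}\rho_t\lesssim\sqrt T\,e_T$ for $T\ge t_0$.

Suppose that $e_t=o(t^{-1/2})$. Then $\sum_{t<T}\rho_t=o(\log T)$. A point with positive weight at time $t_0$ therefore has weight $m_T\ge T^{-o(1)}$ at time $T$. Apply (25) around this point with $r=c\,m_T^{1/d}$. It gives $e_T\gtrsim m_T^{1/2+s/d}\ge T^{-o(1)}$, a contradiction. ∎

## 6. Conclusion

For periodic Sobolev kernels, herding does not need the interior condition in order to beat random sampling. Its worst-case exponent is (2). This is the best exponent available to any equally weighted sequence when $d=1$ and $s\le3/2$, and when $d\ge2$ and $s\le(1+\sqrt{1+d^2})/2$. Beyond these thresholds it decreases towards $1/2$.

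Three questions remain open. First, Theorems 1 and 2 match up to constants when $s>d/2+1$, and when $d=1$ and $s\ne3/2$, but elsewhere only up to a factor $t^\varepsilon$. Second, the third term of (2) is attained by an initialization that depends on the horizon, so exact herding from $w_0=0$ or $w_0=\mu$ may be faster in that regime. Third, our proofs use translation invariance and a positive density. They do not cover domains with boundary, or densities with zeros such as the non-uniform ones in the experiments of Bach et al.

## References

Bach, F., Lacoste-Julien, S., and Obozinski, G. On the equivalence between herding and conditional gradient algorithms. In *Proc. ICML*, 2012.

Bilyk, D., Kryvonos, L., Matzke, R. W., and Saff, E. Energy, polarization, and separation of greedy sequences for Riesz and Green kernels. arXiv:2604.14326, 2026.

Brown, L. and Steinerberger, S. Positive-definite functions, exponential sums and the greedy algorithm: a curious phenomenon. *J. Complexity*, 2020.

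Canon, M. D. and Cullum, C. D. A tight upper bound on the rate of convergence of Frank–Wolfe algorithm. *SIAM J. Control*, 6, 1968.

Chen, Y., Welling, M., and Smola, A. Super-samples from kernel herding. In *Proc. UAI*, 2010.

Denktaş, K. B. Logarithmic growth of Bernoulli energy for greedy sequences on the circle. arXiv:2612.03754, 2026.

Karvonen, T. and Santin, G. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488, 2026.

Lacoste-Julien, S., Lindsten, F., and Bach, F. Sequential kernel herding: Frank–Wolfe optimization for particle filtering. In *Proc. AISTATS*, 2015.

López-García, A. and McCleary, R. E. Asymptotics of greedy energy sequences on the unit circle and the sphere. *J. Math. Anal. Appl.*, 2021.

Novak, E. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

Pausinger, F. Greedy energy minimization can count in binary: point charges and the van der Corput sequence. *Ann. Mat. Pura Appl.*, 2021.

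Welling, M. Herding dynamical weights to learn. In *Proc. ICML*, 2009.

Wirth, E., Kerdreux, T., and Pokutta, S. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. In *Proc. AISTATS*, 2023.
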